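# Exact phases of multi-asset minority games: how more speculators can make a market less efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute rigorously the predictability of each market in the on-line Minority Game with random exogenous information and any fixed number of assets, in the limit of many agents. For the grand-canonical game with producers in every market and no incentives to trade, we obtain all phase boundaries, including those where only some markets are efficient. Our main result concerns the share of a market's predictability that survives speculation in this game, as a function of the number of speculators. It lies between two explicit bounds, and on a compact interval every continuous curve between these bounds can be approximated uniformly. In particular, a market can lose and regain exact efficiency arbitrarily many times as speculators are added. The construction uses many markets with small, suitably chosen densities of producers. A loss of efficiency is already possible with two assets.

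## I. Introduction

Minority Games (MGs) give a quantitative form to the idea that speculation removes predictability from prices [1]. In the grand-canonical MG, producers create predictable patterns and speculators exploit them. With one asset and no incentives to trade, predictability falls as speculators are added and vanishes beyond a critical population [2].

Bianconi, De Martino, Ferreira and Marsili [3] asked what happens when speculators must choose between two assets. They found phases in which one market is efficient, the other is predictable, and ergodicity is broken. They computed the boundary of full efficiency under an assumption on the ratio of two diverging susceptibilities, and estimated the other boundaries from simulations. De Martino, Pérez Castillo and Sherrington [4] extended the path-integral theory to $K$ assets, for ergodic states with finite susceptibilities.

We first prove a variational formula for the predictabilities generated by the actual learning dynamics. It holds for every $K$ and in every phase. Without incentives it yields the complete grand-canonical phase diagram, which follows a priority rule. Predictable markets behave as if the efficient ones did not exist, and the efficient ones share the trading time left over.

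Our main conclusion is that the single-asset relation between speculation and efficiency does not survive this competition. Apart from continuity and two elementary bounds, a market's predictability can depend in an essentially arbitrary way on the number of speculators, provided the other markets and the densities of producers may be chosen freely. The cause is that a market near its own transition absorbs a disproportionate trading volume. New speculators who bring it there drain the other markets.

Contagion through constrained arbitrageurs is familiar in finance [5], as is the possibility that crowding or leverage harms efficiency [6]. The mechanism here needs no wealth effects and no correlation between assets. In form, the theorem resembles the Sonnenschein–Mantel–Debreu theorem [7] and the construction of prescribed learning curves in regression [8]. The peak in volume is akin to the growth of an interpolating solution near the interpolation threshold [9].

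Section II solves the model, Section III describes its phases, and Section IV proves the main theorem. Section V concludes.

## II. Canonical and Grand Canonical Minority Games with $K$ assets

There are $N$ speculators and $K$ assets. At each time, market $\gamma$ receives an independent uniform pattern $\mu_\gamma(t)\in\{1,\dots,P_\gamma\}$. Speculator $i$ has one strategy $a_{i\gamma}^\mu$ per asset, and we write $a_\gamma$ for the $P_\gamma\times N$ matrix of these strategies. Market $\gamma$ also has $N_{p,\gamma}$ producers, whose fixed strategies sum to $B_\gamma^\mu$. All strategy entries are independent fair signs. As $N\to\infty$, with $K$ fixed,
$$P_\gamma/N\to\alpha_\gamma>0,\qquad N_{p,\gamma}/P_\gamma\to n_\gamma\ge0 .$$

Let $\Delta=\{\pi\in\mathbb R_+^K:\sum_\gamma\pi_\gamma\le1\}$ in the grand-canonical game. In the canonical game we require $\sum_\gamma\pi_\gamma=1$. Agent $i$ chooses a vertex $e_i(t)$ of $\Delta$ maximizing $\sum_\gamma U_{i\gamma}(t)e_{i\gamma}$. Ties are broken without knowledge of present or future patterns. The excess demands and scores obey
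$$A_\gamma(t)=\sum_i a_{i\gamma}^{\mu_\gamma(t)}e_{i\gamma}(t)+B_\gamma^{\mu_\gamma(t)},\qquad U_{i\gamma}(t+1)=U_{i\gamma}(t)-a_{i\gamma}^{\mu_\gamma(t)}A_\gamma(t)-\epsilon. \tag{1}$$
For $K=2$ these are the games of [3], with scores measured from the benchmark $\epsilon t$.

The trading frequencies are $\bar\pi(t)=t^{-1}\sum_{t'<t}e(t')$, and the volumes are $v_\gamma(t)=N^{-1}\sum_i\bar\pi_{i\gamma}(t)$. The conditional mean demands and the predictabilities are
$$\hat r_\gamma^\mu(t)=\frac{P_\gamma}{t}\sum_{t'<t}\mathbf 1\{\mu_\gamma(t')=\mu\}A_\gamma(t'),\qquad H_\gamma(t)=\frac{|\hat r_\gamma(t)|^2}{NP_\gamma}.$$

To describe their limits, call a *profile* a random pair $(z,\pi)$, with $z$ standard Gaussian in $\mathbb R^K$ and $\pi\in\Delta$. Define
$$s_\gamma=\sqrt{n_\gamma+\frac{\mathbb E\pi_\gamma^2}{\alpha_\gamma}},\qquad x_\gamma=s_\gamma-\frac{\mathbb E[z_\gamma\pi_\gamma]}{\alpha_\gamma}, \tag{2}$$
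$$\mathcal F=\frac12\sum_\gamma\alpha_\gamma(x_\gamma)_+^2+\epsilon\sum_\gamma\mathbb E\pi_\gamma . \tag{3}$$

**Theorem 1.** *The functional $\mathcal F$ has minimizers, and they all give the same values $H_\gamma=\alpha_\gamma(x_\gamma)_+^2$. With $I=\{\gamma:H_\gamma>0\}$, they also give the same law of $(z,\pi_I)$. The $H_\gamma$, and the volumes $\mathbb E\pi_\gamma$ for $\gamma\in I$, are continuous in $(\alpha,n,\epsilon)$.*

*Let $N\to\infty$ and $t/(N+\max|U_{i\gamma}(0)|)\to\infty$. Then, in probability, $H_\gamma(t)\to H_\gamma$ for every $\gamma$, and the empirical law of the vectors $(\bar\pi_{i\gamma}(t))_{\gamma\in I}$ converges to the law of $\pi_I$.*

We call the markets in $I$ *predictable* and the others *efficient*.

The proof passes through the function
$$F_N(\pi)=\sum_\gamma\frac{|a_\gamma\pi_\gamma+B_\gamma|^2}{2NP_\gamma}+\frac\epsilon N\sum_{i,\gamma}\pi_{i\gamma},\qquad\pi\in\Delta^N .$$
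That learning minimizes such a function is the basis of the replica approach [3,10]. We prove it for (1) by a quadratic Lyapunov argument of the kind used for subgradient methods.

Below, $c$ and $C$ are positive constants. With probability tending to one,
$$\|a_\gamma\|\le C\sqrt N,\qquad |B_\gamma|\le CN\quad\text{for all }\gamma. \tag{4}$$

**Lemma 1.** *Fix strategies satisfying (4). Let $\pi^*$ be any minimizer of $F_N$, and put $r_\gamma=a_\gamma\pi_\gamma^*+B_\gamma$. Averaging over the patterns, for all $t\ge1$,*
$$\langle U(0),\mathbb E\bar\pi(t)\rangle\ge\langle U(0),\pi^*\rangle-CN^2. \tag{5}$$
*If $\beta=(N+\max|U_{i\gamma}(0)|)/t\le1$, then also*
$$\mathbb E|\hat r_\gamma(t)-r_\gamma|^2\le C\beta N^2,\qquad \mathbb EF_N(\bar\pi(t))-F_N(\pi^*)\le C\sqrt\beta . \tag{6}$$

*Proof.* Put $\Gamma=-N\nabla F_N(\pi^*)$ and $Y_\gamma(t)=(t/P_\gamma)(\hat r_\gamma(t)-r_\gamma)$, with $Y_\gamma(0)=0$. By (1),
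$$U_\gamma(t)=U_\gamma(0)+t\Gamma_\gamma-a_\gamma^TY_\gamma(t).$$
Given the past, the increment of $Y_\gamma$ has mean $a_\gamma(e_\gamma(t)-\pi_\gamma^*)/P_\gamma$ and second moment at most $CN$. Hence the mean increment of $V=\frac12\sum_\gamma P_\gamma|Y_\gamma|^2$ is at most
$$\langle U(0)+t\Gamma-U(t),\,e(t)-\pi^*\rangle+CN^2 .$$
The choice of $e(t)$ gives $\langle U(t),e(t)-\pi^*\rangle\ge0$. Optimality of $\pi^*$ and (4) give $0\le d(t)\le CN$, where $d(t)=\langle\Gamma,\pi^*-e(t)\rangle$. Summing over time,
$$\mathbb EV(t)+\sum_{t'<t}t'\,\mathbb Ed(t')\le t\langle U(0),\mathbb E\bar\pi(t)-\pi^*\rangle+CN^2t . \tag{7}$$
The left side is nonnegative, which proves (5). The right side is at most $C\beta Nt^2$, which proves the first bound in (6).

For the second bound, expand
$$F_N(\bar\pi)-F_N(\pi^*)=\frac1{Nt}\sum_{t'<t}d(t')+\sum_\gamma\frac{|a_\gamma(\bar\pi_\gamma-\pi_\gamma^*)|^2}{2NP_\gamma}.$$
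Splitting the first sum at $t\sqrt\beta$ and using (7) bounds the mean of the first term by $C\sqrt\beta$. The vector $\hat r_\gamma-a_\gamma\bar\pi_\gamma-B_\gamma$ is an average of martingale differences, with mean square at most $CN^3/t$. So the second term has mean at most $C\beta$. ∎

Next we compare $F_N$ with $\tilde F_N(\pi)$, defined as (3) evaluated on the empirical law of the pairs $(z_i,\pi_i)$. Here the $z_i$ are independent standard Gaussian vectors. The method is standard: Gordon's comparison [11,12] for several matrices [13], combined with Lindeberg replacement [14].

**Lemma 2.** *Uniformly over deterministic nonempty closed sets $S\subset\Delta^N$,*
$$\operatorname{Var}\min_SF_N=O(1/N),\qquad \mathbb E\min_SF_N\ge\mathbb E\min_S\tilde F_N-o(1).$$
*For convex $S$ the two expectations differ by $o(1)$. The same holds if the $K$ quadratic terms carry fixed positive weights.*

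*Proof.* Weights play no role, so we omit them. Treat producers as extra columns. Then the residual is $r_\gamma=G_\gamma w_\gamma$, with $w_\gamma=(\pi_\gamma,1,\dots,1)$.

Deleting a row lowers $N\min_SF_N$ by at most $(r_\gamma^\mu)^2/2P_\gamma$, evaluated at a point independent of that row. This quantity has bounded second moment, so the Efron–Stein inequality gives the variance bound.

To replace signs by Gaussians, take a $\delta\sqrt N$-net of $S$ with at most $e^{C_\delta N}$ points, and set $\Phi=-b^{-1}\log\sum_{\rm net}e^{-bNF_N}$. For either distribution of the entries, $\mathbb E\Phi/N$ is within $C\delta+C_\delta/b$ of $\mathbb E\min_SF_N$. The third derivative of $\Phi$ in one entry of row $\mu$ is bounded by
$$C_b\left\langle |r_\gamma^\mu|/N^2+|r_\gamma^\mu|^3/N^3\right\rangle,$$
where the brackets denote the Gibbs average.

The Gibbs weight of this row decreases with $|r_\gamma^\mu|$, so deleting that weight can only increase the average. The remaining measure is independent of the row. With the entry fixed at a value $a$, the expected derivative is therefore at most $C_bN^{-3/2}(1+|a|^3)$ in absolute value. Replacing the $O(N^2)$ entries one by one changes $\mathbb E\Phi$ by $O(\sqrt N)$. Letting $N\to\infty$, then $b\to\infty$, then $\delta\to0$, we may assume the matrices are Gaussian.

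Now write
$$\frac{|G_\gamma w_\gamma|^2}{2NP_\gamma}=\max_{u_\gamma}\left[\frac{u_\gamma^TG_\gamma w_\gamma}{\sqrt{NP_\gamma}}-\frac{|u_\gamma|^2}2\right].$$
Restricting each $u_\gamma$ to a large fixed ball changes the expectations by $o(1)$. With independent standard Gaussian scalars $\zeta_\gamma$ and vectors $g_\gamma,g'_\gamma$, consider
$$\mathcal X=\sum_\gamma\frac{u_\gamma^TG_\gamma w_\gamma+\zeta_\gamma|u_\gamma||w_\gamma|}{\sqrt{NP_\gamma}},\qquad
\mathcal Y=\sum_\gamma\frac{|w_\gamma|\,g'_\gamma\cdot u_\gamma-|u_\gamma|\,g_\gamma\cdot w_\gamma}{\sqrt{NP_\gamma}}.$$
The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
$$\sum_\gamma\frac{(|u_\gamma||u'_\gamma|-u_\gamma\cdot u'_\gamma)(|w_\gamma||w'_\gamma|-w_\gamma\cdot w'_\gamma)}{NP_\gamma}.$$
It is nonnegative and vanishes when $w=w'$. Under these conditions, Gordon's theorem states that $\mathbb E\min_w\max_u(\mathcal X+\varphi)\ge\mathbb E\min_w\max_u(\mathcal Y+\varphi)$ for every continuous deterministic $\varphi$. The $\zeta$ terms are negligible, and maximizing the $\mathcal Y$ problem over $u$ gives $\tilde F_N+o(1)$. This proves the lower bound.

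For convex $S$, exchange minimum and maximum in the original problem. The covariance difference also vanishes when $u=u'$, so Gordon's theorem applies to $-\mathcal X,-\mathcal Y$ with $u$ and $w$ interchanged. Together with $\max\min\le\min\max$, this gives the upper bound. ∎

*Proof of Theorem 1.* The laws of profiles form a weakly compact set on which $\mathcal F$ is continuous, so minimizers exist. Each $x_\gamma$ is convex in $\pi$. A profile is therefore a minimizer exactly when, almost surely, $\pi$ maximizes over $\Delta$ the linear form with coefficients
$$x_\gamma(z_\gamma-\pi_\gamma/s_\gamma)-\epsilon\quad\text{if }x_\gamma>0,\qquad -\epsilon\quad\text{if }x_\gamma\le0. \tag{8}$$

Couple two minimizers $\pi,\pi'$ with the same $z$, and consider their midpoint. Strict convexity of the square shows that they have the same $(x_\gamma)_+$. For $\gamma\in I$, equality must also hold in the triangle inequality for $s_\gamma$, so $\pi'_\gamma$ is a constant multiple of $\pi_\gamma$. By (8), both equal $1$ when $z_\gamma$ is large and the other coordinates are bounded. Thus $\pi'_\gamma=\pi_\gamma$. Compactness and uniqueness give continuity in the parameters.

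Almost surely, every limit point of empirical laws of pairs $(z_i,\pi_i)$ is a profile. Conversely, every profile is such a limit, by sampling. Since $\max|\tilde F_N|$ is bounded in $L^2$, Lemma 2 gives $\min F_N\to\min\mathcal F$ in probability.

Fix a continuous function of $\pi_I$. Let $S$ be the set on which its empirical mean differs from the predicted value by at least $\delta$. By compactness, uniqueness and Lemma 2, $\min_SF_N$ exceeds $\min\mathcal F$ by a fixed amount with probability tending to one. Hence all near-minimizers of $F_N$ have the predicted empirical law. By (6), this includes $\bar\pi(t)$.

Finally, give the $\gamma$th quadratic term a weight $\theta$. Let $H_\gamma^\theta$ be the predictability at a minimizer of the weighted functional $\mathcal F^\theta$. Testing the weighted $F_N$ at $\pi^*$ gives, in probability,
$$(\theta-1)\frac{|r_\gamma|^2}{NP_\gamma}\ge2(\min\mathcal F^\theta-\min\mathcal F)-o(1)\ge(\theta-1)H_\gamma^\theta-o(1).$$
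As $\theta\to1$ from either side, $H_\gamma^\theta\to H_\gamma$ by compactness and uniqueness. So $|r_\gamma|^2/NP_\gamma\to H_\gamma$, and (6) completes the proof. ∎

In the canonical game without producers, all markets are in the same phase. Indeed, suppose one market is efficient and $\gamma\in I$. Then (8) forces $z_\gamma\ge\pi_\gamma/s_\gamma$ wherever $\pi_\gamma>0$. This gives $\mathbb E[z_\gamma\pi_\gamma]\ge\alpha_\gamma s_\gamma$, contradicting $x_\gamma>0$.

## III. Grand Canonical Minority Game without incentives

From now on the game is grand-canonical and all $n_\gamma>0$. Unless stated otherwise, $\epsilon=0$. Condition (8) becomes
$$\pi_\gamma=s_\gamma(z_\gamma-\lambda/x_\gamma)_+\qquad(\gamma\in I), \tag{9}$$
where $\lambda=\lambda(z)$ is the least nonnegative number for which $\sum_{\gamma\in I}\pi_\gamma\le1$. The fraction of time that an agent does not spend in predictable markets is thus
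$$R=\Big(1-\sum_{\gamma\in I}s_\gamma(z_\gamma)_+\Big)_+ . \tag{10}$$

**Theorem 2.** *A set $I$ is the set of predictable markets if and only if both of the following hold.*

*(a) Equations (2) and (9), for $\gamma\in I$ alone, have a solution with all $x_\gamma>0$. Such a solution is unique.*

*(b) With $R$ given by (10), for all $\theta_\gamma\ge0$,*
$$\inf_{\sigma_\gamma>0}\left\{\sum_\gamma\theta_\gamma\alpha_\gamma\Big(\sigma_\gamma+\frac{n_\gamma}{\sigma_\gamma}\Big)-\mathbb E\max_{\pi\ge0,\ \sum\pi_\gamma\le R}\ \sum_\gamma\theta_\gamma\Big(2z_\gamma\pi_\gamma-\frac{\pi_\gamma^2}{\sigma_\gamma}\Big)\right\}\le0, \tag{11}$$
*where all sums run over $\gamma\notin I$.*

*Moreover, if $\alpha_1\le\alpha_2$, $n_1\le n_2$ and market 2 is efficient, then market 1 is efficient.*

*Proof.* Equations (2) and (9) are the optimality conditions for the game restricted to $I$. Its minimum is a lower bound for that of the full game. Hence $I$ is the predictable set exactly when (a) holds and there is an allocation with $\sum_{\gamma\notin I}\pi_\gamma\le R$ and $x_\gamma\le0$ for all $\gamma\notin I$.

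By conditioning, we may take this allocation to be a function of $z$. Such allocations form a weakly compact convex subset of $L^2$. By the minimax theorem, a suitable one exists if and only if $\min_\pi\sum\theta_\gamma\alpha_\gamma x_\gamma\le0$ for all $\theta\ge0$. Substituting
$$2\alpha s=\min_{\sigma>0}\left[\alpha(\sigma+n/\sigma)+\mathbb E\pi^2/\sigma\right]$$
and optimizing pointwise gives (11).

For the last assertion, suppose $1\in I$ and $2\notin I$. Let $R'\ge R$ be (10) with market 1 omitted. Condition $\pi_2$ on $(z_{I\setminus\{1\}},z_2)$, and then substitute $z_1$ for $z_2$. This gives $0\le\tilde\pi\le R'$ with
$$\mathbb E[z_1\tilde\pi]\ge(\alpha_2^2n_2+\alpha_2\mathbb E\tilde\pi^2)^{1/2},$$
so $x_1(\tilde\pi)\le0$. On the other hand, convexity gives
$$\alpha_1x_1(\tilde\pi)\ge\alpha_1x_1(\pi_1)+\mathbb E[(\pi_1/s_1-z_1)(\tilde\pi-\pi_1)].$$
If $z_1\le0$, then $\pi_1=0$. If $z_1>0$, then either $\pi_1=s_1z_1$ or $R'\le\pi_1<s_1z_1$. In each case the product is nonnegative, so $x_1(\tilde\pi)>0$, a contradiction. ∎

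For a single efficient market, (11) can be solved for $\alpha$. Put $\psi(\tau)=\mathbb E(z-\tau)_+^2$, with $z$ a scalar standard Gaussian. The condition becomes
$$\alpha\le\alpha_c(n;R):=\max_{\tau>0}\frac{\frac12-\mathbb E\psi(\tau R)}{1+n\tau^2}. \tag{12}$$
An isolated market has threshold $\alpha_c(n)=\alpha_c(n;1)<\frac12$.

**Corollary (two assets).** *Let $s=s(\alpha_2)>0$ solve $\alpha_2(s^2-n_2)=\mathbb E\min(sz_+,1)^2$, and put*
$$f(\alpha_2)=\alpha_c\big(n_1;(1-sz_+)_+\big).$$

*(i) Market 1 is efficient and market 2 is predictable exactly when $\alpha_2>\alpha_c(n_2)$ and $\alpha_1\le f(\alpha_2)$.*

*(ii) The function $f$ is strictly increasing. If $f(\alpha_c(n_2))<\alpha_1<f(\infty)$, market 1 is efficient for small $\alpha_2$, predictable just above $\alpha_c(n_2)$, and efficient again for large $\alpha_2$.*

*(iii) Fix $n_1$ and take $n_2$ sufficiently small. For a suitable ratio $P_1/P_2$, increasing the number of speculators takes market 1 from efficient to predictable.*

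*Proof.* Part (i) is Theorem 2 together with (12).

Divide the equation for $s$ by $s^2$. Its left side increases with $s$ and its right side decreases. Thus $s(\alpha_2)$ is unique and decreases strictly to $\sqrt{n_2}$. So $f$ is continuous and strictly increasing, with $f(\infty)<\alpha_c(n_1)$. For small $\alpha_2$, both markets can be made efficient by dividing each agent's time in fixed proportions. For $\alpha_2>\alpha_c(n_2)$, market 2 cannot be efficient, and (i) applies. This proves (ii).

For (iii), compare $\alpha_2=\frac12$ with $\alpha_2'=\frac12+\sqrt{n_2}$. At the first point,
$$n_2/2=\mathbb E(s^2z_+^2-1)_+\le Cs^8,$$
so $s\ge cn_2^{1/8}$. At the second, $\alpha_2'(s^2-n_2)\le s^2/2$ gives $s\le Cn_2^{1/4}$. Since $\frac12-\psi$ is concave and vanishes at zero,
$$\alpha_c(n_1)\,\mathbb ER\le\alpha_c(n_1;R)\le\alpha_c\big(n_1/(\mathbb ER)^2\big).$$
Near $n_1$, the function $\alpha_c(n)$ decreases at least linearly, because the maximizers in (12) stay away from zero. Consequently
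$$f(\tfrac12)\le\alpha_c(n_1)-cn_2^{1/8},\qquad f(\alpha_2')\ge\alpha_c(n_1)-Cn_2^{1/4}.$$
For small $n_2$ we can therefore choose $2f(\frac12)<P_1/P_2<f(\alpha_2')/\alpha_2'$. Market 1 is then efficient at $N\sim P_2/\alpha_2'$ and predictable at the larger population $N\sim2P_2$. ∎

Part (i) and its mirror image give the lines estimated by simulation in [3]. The fully efficient region is (11) with $I=\emptyset$.

As a numerical illustration, take $n_1=n_2=1$. Then $\alpha_c\approx0.241$, in agreement with the known single-asset threshold $N/P\approx4.15$ [2,15]. The boundary $f$ rises from about $0.155$ at $\alpha_2=\alpha_c$ to about $0.172$ at infinity.

By Theorem 1, initial conditions affect neither the limiting predictabilities nor the limiting volumes of predictable markets. The ergodicity breaking observed in [3] shows up in the volumes of efficient markets.

**Theorem 3.** *Let $\alpha$ be an interior point of the phase with predictable set $I$, and let $\gamma\notin I$. The values of $\mathbb E\pi_\gamma$ over minimizers of $\mathcal F$ form an interval $[v^-,v^+]$ with $v^-<v^+$. For every $\delta>0$ there is $b$ such that, with probability tending to one over the strategies, the following hold.*

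*(i) At fixed $N$, $\mathbb EH_\gamma(t)\to0$ as $t\to\infty$, for every initial condition.*

*(ii) If $U_{i\gamma}(0)=bN$ for all $i$ and the other initial scores vanish, then $\mathbb Ev_\gamma(t)\ge v^+-\delta$ for all $t\ge1$. With $-bN$ instead, $\mathbb Ev_\gamma(t)\le v^-+\delta$ for all $t\ge1$.*

*Proof.* Increasing the $\alpha$'s outside $I$ slightly preserves the phase and does not change (9). Hence there is a *strict* minimizer, meaning one with $x_{\gamma'}<0$ for all $\gamma'\notin I$. Shrinking its $\pi_\gamma$ slightly gives another minimizer, so $v^-<v^+$. By taking mixtures, strict minimizers approximate all minimizers.

Fix a strict minimizer. By Lemma 1, it suffices to construct an exact minimizer of $F_N$ with nearly the same volumes and zero residuals outside $I$.

After conditioning, write $\pi_{I^c}=R\,\varphi(R,z_{I^c})$. A small change in $L^2$ makes $\varphi$ continuous, with components at least $\eta>0$ and sum at most $1-\eta$. It preserves strictness and nearly preserves the volumes.

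Minimize the finite game restricted to $I$, and let $R_i$ be agent $i$'s unused time. The $R_i$ are independent of the remaining strategies. Their empirical law converges to that of $R$, by the proof of Theorem 1. Conditionally on them, apply Lemma 2 to the markets outside $I$. Use the convex set defined by
$$\pi_{i\gamma'}\ge\eta R_i,\qquad\sum_{\gamma'\notin I}\pi_{i\gamma'}\le(1-\eta)R_i,$$
and by requiring the volumes to be close to the prescribed ones. With high probability this set contains $\pi_i=R_i\varphi(R_i,z_i)$, where $\tilde F_N=0$. It therefore contains a point whose residuals have norm $o(N)$.

It remains to cancel these residuals. For $\gamma'\notin I$, strictness and Cauchy–Schwarz give
$$\alpha_{\gamma'}\mathbb E\pi_{\gamma'}^2<(\mathbb E[z_{\gamma'}\pi_{\gamma'}])^2\le\tfrac12\mathbb P(R>0)\,\mathbb E\pi_{\gamma'}^2.$$
So, taking $\eta$ small, the set $T=\{i:R_i\ge\eta\}$ has at least $\frac32P_{\gamma'}$ elements with high probability.

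We use a standard argument of Kashin type. An $M\times P$ matrix of independent signs, with $M\ge\frac54P$, has least singular value at least $c\sqrt M$ except with probability $2e^{-cM}$ [16]. Let $a$ be $a_{\gamma'}$ restricted to the columns in $T$. By a union bound, such an estimate holds for $a^T$ after deleting any sufficiently small fixed fraction of its rows.

Delete the rows giving the largest coordinates of $a^Tu$. The remaining coordinates are at most $C\|a^Tu\|_1/N$ in absolute value. Hence $\|a^Tu\|_1\ge cN|u|$ for all $u$. By duality, the image under $a$ of the unit cube contains a ball of radius $cN$.

The residuals can thus be cancelled by changing each coordinate in $T$ by $o(1)$. This respects the constraints, which have slack at least $\eta^2$ there. The resulting point attains the minimum of the restricted game, so it minimizes $F_N$. ∎

## IV. Grand Canonical Minority Game with many thin markets

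We now keep the markets fixed and vary the population. Write $\alpha_\gamma=p_\gamma/\nu$, so that $p_\gamma$ measures the complexity of market $\gamma$ and $\nu$ the number of speculators. The producers alone would create predictability $n_\gamma\alpha_\gamma$. The share that survives speculation is
$$h_\gamma(\nu)=\frac{H_\gamma}{n_\gamma\alpha_\gamma}.$$
Since new agents may abstain, $N\min F_N$ cannot increase when they are added. Hence $\sum_\gamma n_\gamma p_\gamma h_\gamma(\nu)$ is nonincreasing. For one asset, this is the usual statement that speculation improves efficiency. The next theorem identifies the uniform closure of the set of curves that an individual market can follow.

**Theorem 4.** *Consider grand-canonical games with $\epsilon=0$ and all $n_\gamma>0$. Fix $p_0>0$ and a compact interval $J\subset(0,\infty)$.*

*(i) For a market of complexity $p_0$ in any such game, $h_0$ is continuous and*
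$$\Big(1-\frac{\nu}{2p_0}\Big)_+\le h_0(\nu)\le1 . \tag{13}$$

*(ii) Let $h$ be any continuous function on $J$ satisfying these bounds, and let $\delta>0$. One can choose $n_0$ and finitely many other markets $(p_\gamma,n_\gamma)$, independently of $\nu$, so that*
$$\sup_{\nu\in J}|h_0(\nu)-h(\nu)|<\delta .$$
*Moreover, $h_0$ vanishes exactly at every point of*
$$G=\{\nu\in J:h(\nu)=0,\ \nu\ge2p_0+\delta\}.$$

For example, choose any two disjoint compact sets of populations above $2p_0$. A market can be exactly efficient throughout the first set, while retaining 99% of its original predictability throughout the second.

The proof has three ingredients. We compute the volume absorbed by a *thin* market, meaning one with small $n$. We then superpose thin markets to obtain a prescribed total demand for trading time. Finally, we arrange that market 0 receives what remains.

### A. The volume absorbed by one market

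Writing $\pi=\sqrt n\,y$ in (2) gives $x=\sqrt n\,\xi_\alpha(y)$, where
$$\xi_\alpha(y)=\sqrt{1+\mathbb Ey^2/\alpha}-\mathbb E[zy]/\alpha .$$
Define
$$X(\alpha,u)=\inf\{(\xi_\alpha(y))_+^2:\ y\in L^2,\ y\ge0,\ \mathbb Ey\le u\},\qquad X_{\min}(\alpha)=\Big(1-\frac1{2\alpha}\Big)_+ .$$
For $\alpha<\frac12$, let $\tau>0$ solve $\mathbb P(z>\tau)=\alpha$, and put $m=\mathbb E(z-\tau)_+$. Set
$$y_\alpha(z)=\begin{cases}(1-\frac1{2\alpha})^{-1/2}\,z_+,&\alpha>\frac12,\\[2pt] (\frac{\alpha}{\tau m})^{1/2}(z-\tau)_+,&\alpha<\frac12,\end{cases}\qquad k(\alpha)=\mathbb Ey_\alpha,\qquad W(r)=k\Big(\frac1{2r}\Big).$$

**Lemma 3.** *(a) The function $X$ is continuous on $(0,\infty)\times[0,\infty)$. It is nonincreasing in $u$, equals $1$ at $u=0$, and tends to $X_{\min}(\alpha)$ as $u\to\infty$.*

*(b) For $\alpha\ne\frac12$, $X(\alpha,u)=X_{\min}(\alpha)$ if and only if $u\ge k(\alpha)$, and $y_\alpha$ attains this value. For $\alpha<\frac12$ and $b>1$, $\xi_\alpha(by_\alpha)<0$.*

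*(c) On each compact subset of $(0,\infty)$, for $r\ne1$,*
$$c|r-1|^{-1/2}\le W(r)\le C|r-1|^{-1/2},\qquad \operatorname{sign}(1-r)\,W'(r)\ge c,\qquad W''(r)\ge c .$$

*Proof.* For any $\tau\ge0$, we have $\mathbb E[zy]\le\tau\mathbb Ey+\sqrt{\psi(\tau)}\,\|y\|_2$. If $\psi(\tau)\le\alpha$, this implies
$$\xi_\alpha(y)\ge\sqrt{1-\psi(\tau)/\alpha}-\tau\,\mathbb Ey/\alpha . \tag{14}$$
For large $\tau$, the first inequality bounds $\|y\|_2$ on $\{\xi_\alpha\le1,\ \mathbb Ey\le u\}$, locally uniformly in $(\alpha,u)$. We may condition on $z$, so the infimum is attained by weak compactness. Rescaling $y$ proves continuity for $u>0$, and (14) with large $\tau$ proves it at $u=0$.

For $\alpha>\frac12$, take $\tau=0$ in (14). Equality holds only for $y_\alpha$.

For $\alpha<\frac12$, take the $\tau$ defining $y_\alpha$. Then $\psi(\tau)=\alpha-\tau m$ and $k=\sqrt{\alpha m/\tau}$, so (14) reads $\xi_\alpha(y)\ge(\tau/\alpha)(k-\mathbb Ey)$. Direct substitution, using $\mathbb E[z(z-\tau)_+]=\alpha$, gives $\xi_\alpha(y_\alpha)=0$. Also, $\xi_\alpha(by)<b\,\xi_\alpha(y)$ for $b>1$.

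For $\alpha=\frac12$, we have $\xi_\alpha(bz_+)\to0$ as $b\to\infty$. This proves (a) and (b).

For $r<1$, $W(r)$ is a positive multiple of $(1-r)^{-1/2}$, so (c) is immediate. For $r>1$, the size estimate follows because $\tau$ is comparable to $r-1$. Let $\phi$ be the Gaussian density. Using $\tau\alpha+m=\phi(\tau)$, differentiation gives
$$-\frac{d}{dr}\log W=\alpha+\frac{\alpha^2}{\tau m}. \tag{15}$$
The Gaussian tail is convex on $[0,\infty)$. Integrating its tangent line at $\tau$ gives $m\ge\alpha^2/(2\phi(\tau))$. Therefore
$$\frac{d}{d\tau}\frac{\alpha^2}{m}=\frac{\alpha(\alpha^2-2\phi(\tau)m)}{m^2}\le0.$$
So (15) is positive and decreasing in $r$. Thus $W$ is decreasing and log-convex, and $W''\ge W'^2/W\ge c$. ∎

### B. Prescribing the total demand

A thin market of complexity $p$ demands the volume $\sqrt n\,W(\nu/\kappa)$, which peaks at the population $\kappa=2p$. A family of such markets, with their weights $\sqrt n$ distributed according to a measure $\omega$, has total demand
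$$\Lambda(\nu)=\int W(\nu/\kappa)\,\omega(d\kappa).$$
The next lemma adapts the construction of an equilibrium measure in potential theory. The kernel is not symmetric, so we use Nash's theorem in place of energy minimization.

**Lemma 4.** *Let $G\subset J$ be compact, with closed $\rho$-neighbourhood $G_\rho$, and suppose $J\setminus G_\rho$ contains an interval. Let $u$ be positive and smooth near $J$. There is $\eta>0$ with the following property. For every $\delta'>0$, there is a nonzero compactly supported measure $\omega$ on $(0,\infty)$, with bounded density and support disjoint from $G$, such that*
$$\Lambda\le1-\eta u+\delta'\ \text{ on }J,\qquad \Lambda\ge1-\eta u-\delta'\ \text{ on }J\setminus G_\rho .$$

*Proof.* Take a slightly larger compact interval $J'$, with $J$ in its interior. Let $D$ be $J'$ minus the open $\rho/2$-neighbourhood of $G$. Put $\ell=1-\eta u$, with $\eta$ small enough that $\frac12\le\ell\le1$ on $J'$. We may assume $\delta'<\frac12$.

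For large $M$, choose $\theta_\pm>0$ with $W(1\pm\theta_\pm)=M$. Define $W_M(r)=W(r-\theta_-)$ for $r\le1$, and $W_M(r)=W(r+\theta_+)$ for $r\ge1$. On the relevant compact range, $W_M$ is Lipschitz and increases to $W$ as $M\to\infty$. Uniformly in $M$, it is bounded below and satisfies the two derivative bounds of Lemma 3(c).

Choose a finite net $\{\kappa_j\}$ in $D$. Every finite symmetric game has a symmetric mixed equilibrium [17]. Apply this to the two-player game with cost matrix $W_M(\kappa_j/\kappa_l)/\ell(\kappa_j)$. After rescaling the equilibrium, we obtain weights $w_l\ge0$ such that
$$\Lambda_M(\nu):=\sum_lw_lW_M(\nu/\kappa_l)$$
is at least $\ell$ on the net, with equality on the support of $w$.

The equality gives $\sum_lw_l\le C$. For a sufficiently fine net, depending on $M$, it follows that $\Lambda_M\ge\ell-\delta'/2$ throughout $D$. Integrating over $D$ gives $\sum_lw_l\ge c$, because $W$ is locally integrable. These constants do not depend on $\eta$, $\delta'$ or $M$.

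There is therefore $c_0>0$, also independent of them, with the following properties. Between consecutive support points, $\Lambda_M''\ge c_0$. To the left of the support, $\Lambda_M'\ge c_0$, and to its right, $\Lambda_M'\le-c_0$.

Fix $\eta$ so that $|\ell'|,|\ell''|<c_0$. Then $\Lambda_M-\ell$ vanishes on the support, is convex between support points, and decreases away from the two extreme ones. Hence $\Lambda_M\le\ell$ on $J'$.

Finally, spread each atom at $\kappa_l$ into the law of $\kappa_le^\zeta$, with $\zeta$ uniform on $[-\varsigma,\varsigma]$. The resulting $\Lambda(\nu)$ differs from the average of $\Lambda_M(\nu e^{-\zeta})$ by at most $C\|W-W_M\|_{L^1}/\varsigma$, where the norm is taken on a fixed compact interval. Choose $\varsigma$ small, then $M$ large, and then the net. ∎

### C. Proof of Theorem 4

Continuity follows from Theorem 1, and the lower bound in (13) from Lemma 3(a). If $h_0>1$, replacing $\pi_0$ by zero would lower $\mathcal F$. This proves (i).

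For (ii), extend $J$ and $h$ to the left if necessary, so that $J$ contains an interval below $2p_0$. Write $\alpha_0=p_0/\nu$.

*Step 1: the volume to be left over.* Call $u>0$ admissible at $\nu$ if $|X(\alpha_0,u)-h(\nu)|<\delta$ and, when $\nu\in G$, also $u>k(\alpha_0)$. By Lemma 3, the admissible values form a nonempty interval. Each remains admissible at nearby $\nu$. A partition of unity therefore gives a smooth admissible function $u(\nu)$.

Choose $\rho<\delta$ such that $u>k(\alpha_0)$ on $J\cap G_\rho$. Apply Lemma 4, and put
$$u_1(\nu)=\frac{1-\Lambda(\nu)}\eta .$$
This function is continuous, because $\omega$ has bounded density. For small $\delta'$ it is again admissible. Indeed, outside $G_\rho$ it is uniformly close to $u$. On $J\cap G_\rho$ both functions exceed $k(\alpha_0)$, so both give $X=0$.

*Step 2: the game.* Let $|\omega|$ be the mass of $\omega$, and let $L,Q$ be integers. The game has two kinds of markets.

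- There are $L$ auxiliary markets, with $\sqrt{n_\gamma}=|\omega|/L$ and $2p_\gamma\in\operatorname{supp}\omega$. We choose them so that the measures with masses $\sqrt{n_\gamma}$ at the points $2p_\gamma$ converge weakly to $\omega$ as $L\to\infty$.
- There are $QL$ markets with the parameters of market 0, including market 0 itself. They have $\sqrt{n_0}=\eta/(QL)$.

Write a minimizer as $\pi_\gamma=\sqrt{n_\gamma}\,y_\gamma$. By symmetry and uniqueness, all copies of market 0 have the same $h_0$. Let $u_0$ be the smallest value of $\mathbb Ey_\gamma$ among them. Then
$$\sum_{\rm aux}\sqrt{n_\gamma}\,\mathbb Ey_\gamma+\eta u_0\le1,\qquad h_0\ge X(\alpha_0,u_0). \tag{16}$$
Up to a term independent of the profile, $2L\mathcal F$ equals
$$D_L+\frac{\eta^2}{Q}\alpha_0h_0,\qquad D_L=\frac{|\omega|^2}{L}\sum_{\rm aux}\alpha_\gamma\big(h_\gamma-X_{\min}(\alpha_\gamma)\big)\ge0 . \tag{17}$$
Thus a large $Q$ gives priority to the auxiliary markets. In the next two steps, fix $Q$ and let $L\to\infty$ along an arbitrary sequence of populations $\nu_L\to\nu\in J$.

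*Step 3: the upper bound.* Fix a small $\theta>0$. Assign $y_{\alpha_\gamma}(z_\gamma)$ to each auxiliary market with $|\alpha_\gamma-\frac12|\ge\theta$, and zero to the other auxiliary markets. The latter form an asymptotic fraction $O(\theta)$. To each copy of market 0 assign a fixed function $y(z_\gamma)$ such that
$$\mathbb Ey<u_1(\nu),\qquad (\xi_{\alpha_0}(y))_+^2\le X(\alpha_0,u_1(\nu))+\theta .$$

The total demand $Z=\sum_\gamma\sqrt{n_\gamma}\,y_\gamma$ has limiting mean at most $\Lambda(\nu)+\eta\mathbb Ey<1$. Its variance is $O(1/L)$, so $\mathbb P(Z>1)\to0$. Multiplying all allocations by $\mathbf 1\{Z\le1\}$ gives a valid profile. This changes the $y_\gamma$ by $o(1)$ in $L^2$, uniformly in $\gamma$, because their squares are uniformly integrable.

Since $\xi_\alpha$ is Lipschitz in $L^2$, comparison with this profile and then $\theta\to0$ give
$$\limsup_{L\to\infty}\Big(D_L+\frac{\eta^2}Q\alpha_0h_0\Big)\le\frac{\eta^2}Q\alpha_0X(\alpha_0,u_1(\nu)).$$
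In particular,
$$\limsup h_0(\nu_L)\le X(\alpha_0,u_1(\nu)),\qquad\limsup D_L\le C/Q . \tag{18}$$

*Step 4: the lower bound.* By Lemma 3 and compactness, there is $c_\theta>0$ such that, for auxiliary markets,
$$|\alpha_\gamma-\tfrac12|\ge\theta\ \text{ and }\ \mathbb Ey_\gamma\le k(\alpha_\gamma)-\theta\quad\Longrightarrow\quad h_\gamma\ge X_{\min}(\alpha_\gamma)+c_\theta .$$
By (18), such markets form an asymptotic fraction at most $C/(Qc_\theta)$. Outside the window $|\alpha-\frac12|<\theta$, the function $k$ is bounded by a constant depending on $\theta$. The window contributes $O(\sqrt\theta)$ to $\Lambda$, by Lemma 3(c). Hence
$$\liminf_{L\to\infty}\sum_{\rm aux}\sqrt{n_\gamma}\,\mathbb Ey_\gamma\ge\Lambda(\nu)-C\sqrt\theta-C_\theta/Q,$$
with constants independent of $\nu$. By (16),
$$\liminf h_0(\nu_L)\ge X\big(\alpha_0,u_1(\nu)+o_Q(1)\big),$$
where $o_Q(1)\to0$ uniformly in $\nu$ as $Q\to\infty$.

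Admissibility gives $\max_J|X(\alpha_0,u_1)-h|<\delta$. We can therefore fix $Q$ so that both limiting bounds lie within $\delta$ of $h(\nu)$, with a uniform margin. Since the sequence $\nu_L$ was arbitrary and $J$ is compact, $\sup_J|h_0-h|<\delta$ for all sufficiently large $L$.

*Step 5: exact efficiency.* Let $\nu\in G$. All $\alpha_\gamma$ are now bounded away from $\frac12$, uniformly in $\nu$ and $L$. Let $I_0$ be the set of markets with $\alpha_\gamma>\frac12$. It contains no copy of market 0.

Solve the game restricted to $I_0$. All its markets are predictable by (13). Equations (2) and (9) give $\pi_\gamma\le s_\gamma(z_\gamma)_+$ and $\alpha_\gamma(s_\gamma^2-n_\gamma)\le s_\gamma^2/2$. Therefore
$$\pi_\gamma\le s_\gamma(z_\gamma)_+\le\sqrt{n_\gamma}\,y_{\alpha_\gamma}(z_\gamma)\qquad(\gamma\in I_0). \tag{19}$$

Admissibility of $u_1$ gives $\Lambda+\eta k(\alpha_0)<1$ on the compact set $G$. So there is $b>1$ such that, for large $L$, the sum over all markets
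$$Z=b\sum_\gamma\sqrt{n_\gamma}\,y_{\alpha_\gamma}(z_\gamma)$$
has mean at most $1-c$ and variance $O(1/L)$, uniformly on $G$.

Keep the restricted solution on $I_0$. Give each remaining market the allocation $b\sqrt{n_\gamma}\,y_{\alpha_\gamma}(z_\gamma)\mathbf 1\{Z\le1\}$. By (19), this is a valid profile. By Lemma 3(b) and $\mathbb P(Z>1)\to0$, it has $x_\gamma<0$ for all $\gamma\notin I_0$ once $L$ is large, uniformly on $G$. It attains the minimum of the restricted game, and hence that of the full game. Thus $h_0=0$ on $G$. ∎

Thin markets also qualify the allocation rule suggested in [3], according to which speculators prefer the information-rich asset when $\epsilon>0$. Take $\epsilon=0$, fixed $\alpha_\gamma>\frac12$, and a common $n\to0$. By (19), $\mathbb P(\lambda>0)\to0$. Equations (2) and (9) then give
$$\frac{H_\gamma}n\to\alpha_\gamma-\frac12,\qquad\frac{\mathbb E\pi_\gamma}{\sqrt n}\to k(\alpha_\gamma).$$
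The first limit increases with $\alpha_\gamma$ and the second decreases. For small $n$, the less predictable market therefore attracts more volume. By the continuity in Theorem 1, this persists for sufficiently small $\epsilon>0$.

## V. Conclusions

We have derived the predictabilities of multi-asset Minority Games from their on-line dynamics, without assuming ergodicity. For the grand-canonical game with producers and no incentives, this gives every phase boundary. Inside each phase, the volumes of the efficient markets can retain a permanent memory of the initial scores.

In that game, adding speculators never raises the weighted total of surviving predictability. An individual market, however, can approximately follow any continuous curve allowed by (13). Its efficiency depends on how much trading time the other markets absorb, and a thin market absorbs the most near its own transition.

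Theorem 4 takes $N\to\infty$ for each fixed game. It uses small, unequal densities of producers and a number of assets that depends on the desired curve and accuracy. We have not characterized the curves possible when all densities are equal. Nor have we computed the volatility, or the volume selected in an efficient market by flat initial conditions.
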